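\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\e}{\mathbf e}
\newcommand{\bv}{\mathbf v}
\newcommand{\T}{\mathsf T}

\begin{document}
\title[An elementary approach to nondegeneracy]{An elementary approach to nondegeneracy of tensor eigenvectors and singular vector tuples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Short, self-contained proofs are given for two results of Hu on tensors of order at least three: (i) all singular vector tuples of a generic real tensor, all Z-eigenvectors of a generic real symmetric tensor, and all eigenvectors of a generic complex tensor are nondegenerate, and (ii) for a real orthogonally decomposable tensor, so are the singular vector tuples with nonzero singular value and, in the symmetric case, the Z-eigenvectors with nonzero Z-eigenvalue. Only linear algebra and differentiation of polynomials are used.
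\end{abstract}
\maketitle

\section{Introduction}

Eigenvectors and singular vector tuples of tensors were introduced by Lim \cite{L-05} and Qi \cite{Q-05}. Their nondegeneracy matters in computation: Hu and Li \cite{HL-18} showed that the higher order power method converges linearly whenever its limit is nondegenerate. Building on that work, Hu \cite{H-21} obtained the following theorem. Here ``generic'' is meant in the Zariski sense, and the other terms are recalled in Sections~\ref{sec:sphere} and~\ref{sec:eigen}.

\begin{theorem}[Nondegeneracy]\label{thm:main}
Let $k\geq3$.
\begin{enumerate}
\item[(i)] All singular vector tuples of a generic tensor in $\R^{n_1}\otimes\dots\otimes\R^{n_k}$, all Z-eigenvectors of a generic symmetric tensor in $\otimes^k\R^n$, and all eigenvectors of a generic tensor in $\otimes^k\C^n$ are nondegenerate.
\item[(ii)] For a real orthogonally decomposable tensor of order $k$, all singular vector tuples with nonzero singular value are nondegenerate. For a real symmetric orthogonally decomposable tensor of order $k$, all Z-eigenvectors with nonzero Z-eigenvalue are nondegenerate.
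\end{enumerate}
\end{theorem}

The argument for (i) in \cite{HL-18,H-21} draws on the existence of Morse functions (hence on Sard's theorem), on a theorem about parametric polynomial systems, and on the theory of eigenvarieties. Other routes to statements of this kind are known. Friedland and Ottaviani \cite{FO-14} and Abo, Seigal and Sturmfels \cite{ASS-15} use Bertini-type theorems for vector bundles, Cartwright and Sturmfels \cite{CS-13} use intersection theory, and Curtef, Dirr and Helmke \cite{CDH-10} use parametric transversality.

In this article, none of these tools is needed. We list the pairs consisting of a tensor and one of its solutions by polynomial formulas, with exactly as many free parameters as the tensor space has dimensions. Degeneracy forces a polynomial in these parameters to vanish, and a count of monomials then shows that
\[
\textbf{one nondegenerate solution of one tensor is enough to prove (i).}
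\]
For (ii), the proof in \cite{H-21}, modelled on \cite{HL-18}, first finds the solutions explicitly (see also \cite{R-16,RS-17}) and then evaluates a Jacobian at each of them. We read the Hessian off the equations without solving them, and treat the symmetric and nonsymmetric cases together.

The ingredients have precedents. Counting dimensions on the set of such pairs is standard. The closest construction to our Section~\ref{sec:generic} is that of Draisma and Horobe\c{t} \cite{DH-14}, who parametrize the pairs by rotating a fixed linear space of tensors in order to compute an average number of critical points; related reductions to coordinate vectors appear in \cite{BB-15,RSZ-25}. Lemma~\ref{lem:key} is a classical piece of dimension theory, and its proof follows the idea in Coquand and Lombardi \cite{CL-05}. Our contribution is to arrange the problem so that this lemma is all that (i) requires.

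Section~\ref{sec:prelim} proves the lemma. Section~\ref{sec:sphere} deals with singular vector tuples and Z-eigenvectors. Section~\ref{sec:eigen} deals with eigenvectors, and extends (i) to the E-eigenvectors of nonsymmetric tensors. Section~\ref{sec:final} concludes.

\section{Preliminaries}\label{sec:prelim}

Throughout, $k\geq3$ and $\mathbb F$ is $\R$ or $\C$. A property holds for a \emph{generic} point of $\mathbb F^N$ if it holds outside the zero set of some nonzero polynomial. It then holds almost everywhere as well. Finitely many generic properties hold simultaneously for a generic point, since we can multiply the polynomials.

\begin{lemma}[Image of a Hypersurface]\label{lem:key}
Let $\Phi=(\Phi_1,\dots,\Phi_N):\mathbb F^N\to\mathbb F^N$ be a polynomial map and $g$ a nonzero polynomial on $\mathbb F^N$. Then there is a nonzero polynomial $D$ such that $D(\Phi(\z))=0$ whenever $g(\z)=0$.
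\end{lemma}

\begin{proof}
Consider the $(s+1)^{N+1}$ products $\Phi_1^{\alpha_1}\cdots\Phi_N^{\alpha_N}g^\beta$ with all exponents in $\{0,\dots,s\}$. Their degrees are at most $cs$ for an integer $c$ independent of $s$, so they lie in a space of dimension at most $(cs+1)^N$. For large $s$ they are therefore linearly dependent. This gives an identity
\[
D_b(\Phi)g^b+D_{b+1}(\Phi)g^{b+1}+\dots+D_s(\Phi)g^s=0
\]
with polynomials $D_b,\dots,D_s$ and $D_b\neq0$. Cancelling $g^b$ shows that $g$ divides $D_b(\Phi)$. Take $D=D_b$.
\end{proof}

\section{Singular Vector Tuples and Z-Eigenvectors}\label{sec:sphere}

Fix positive integers $d_1,\dots,d_p$ with sum $k$. Let $V$ be the space of real polynomials $f(\x_1,\dots,\x_p)$ that are homogeneous of degree $d_j$ in $\x_j=(x_{j1},\dots,x_{jn_j})$ for each $j$. Let
\[
\mathbb S:=\mathbb S^{n_1-1}\times\dots\times\mathbb S^{n_p-1}
\]
be the product of the unit spheres. Two choices of the degrees concern us.
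\begin{itemize}
\item If $p=k$ and every $d_j=1$, then $f=\langle\A,\x_1\otimes\dots\otimes\x_k\rangle$ identifies $V$ with $\R^{n_1}\otimes\dots\otimes\R^{n_k}$.
\item If $p=1$ and $d_1=k$, then $f=\langle\A,\x^{\otimes k}\rangle$ identifies $V$ with the symmetric tensors in $\otimes^k\R^{n}$, where $n=n_1$.
\end{itemize}

\begin{definition}
The critical points of $f$ on $\mathbb S$ are the \emph{singular vector tuples} of $\A$ in the first case, and its \emph{Z-eigenvectors} in the second. The critical values are the \emph{singular values} and the \emph{Z-eigenvalues}, respectively. A critical point is \emph{nondegenerate} if the Riemannian Hessian of $f$ on $\mathbb S$ is nonsingular there.
\end{definition}

Let $\x\in\mathbb S$ and $\sigma:=f(\x)$. By Lagrange multipliers and Euler's identity, $\x$ is critical if and only if
\begin{equation}\label{eq:critical}
\nabla_{\x_j}f(\x)=d_j\sigma\x_j\quad\text{for all }j.
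\end{equation}
The Riemannian Hessian at such a point is the restriction to the tangent space of the quadratic form with matrix
\begin{equation}\label{eq:hessian}
H:=\nabla^2f(\x)-\sigma\diag(d_1I_{n_1},\dots,d_pI_{n_p}).
\end{equation}
Indeed, $H$ is the Hessian of $f-\frac\sigma2\sum_jd_j\|\x_j\|^2$, which differs from $f$ by a constant on $\mathbb S$ and has zero gradient at $\x$.

\subsection{Generic Tensors}\label{sec:generic}

\begin{theorem}[Generic Critical Points]\label{thm:generic}
For a generic $f\in V$, all critical points of $f$ on $\mathbb S$ are nondegenerate.
\end{theorem}

\begin{proof}
Put $N:=\dim V$ and $m:=\dim\mathbb S$. Let $\e=(\e_1,\dots,\e_p)$, where $\e_j$ is the first coordinate vector of $\R^{n_j}$, and let $h_0:=\prod_jx_{j1}^{d_j}$. The point $\e$ is critical for $h\in V$ exactly when the $m$ monomials $h_0x_{ji}/x_{j1}$ with $i\geq2$ are absent from $h$. Such $h$ form a subspace $W$ of dimension $N-m$. For $h\in W$, let $g(h)$ be the determinant of the Riemannian Hessian at $\e$. By \eqref{eq:hessian}, $g$ is a polynomial on $W$, and
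\[
g(h_0)=\prod_j(-d_j)^{n_j-1}\neq0.
\]

We now move $\e$ by reflections. For $\y=(\y_1,\dots,\y_p)\in\e_1^\perp\times\dots\times\e_p^\perp\simeq\R^m$, set
\[
\bv_j:=\e_j+\y_j,\qquad Q_j:=2\bv_j\bv_j^\T-\|\bv_j\|^2I,\qquad Q(\y):=\diag(Q_1,\dots,Q_p).
\]
Each $Q_j/\|\bv_j\|^2$ is orthogonal, being the reflection in the line $\R\bv_j$. Define the polynomial map
\[
\Phi:W\times\R^m\to V,\qquad\Phi(h,\y):=h\circ Q(\y),
\]
between two spaces of dimension $N$.

Suppose that $\x$ is a degenerate critical point of $f\in V$. Changing the sign of $\x_j$ multiplies $f$ by $\pm1$, so we may assume that $x_{j1}\geq0$ for all $j$. Choose $\y$ with $\bv_j=(\e_j+\x_j)/(1+x_{j1})$. The reflection in $\R\bv_j$ then exchanges the unit vectors $\e_j$ and $\x_j$. By homogeneity, $h:=f\circ Q(\y)^{-1}$ is thus a positive multiple of $f$ composed with an isometry of $\mathbb S$ that takes $\e$ to $\x$. Hence $\e$ is a degenerate critical point of $h$. In other words,
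\[
h\in W,\qquad g(h)=0,\qquad f=\Phi(h,\y).
\]
By Lemma~\ref{lem:key}, all such $f$ are zeros of one nonzero polynomial.
\end{proof}

\subsection{Orthogonally Decomposable Tensors}

We call $f\in V$ \emph{orthogonally decomposable} if
\[
f=\sum_{i=1}^r\lambda_i\prod_{j=1}^p\langle\mathbf u_{ji},\x_j\rangle^{d_j},
\]
where $\lambda_i\in\R$ and $\mathbf u_{j1},\dots,\mathbf u_{jr}$ are orthonormal for each $j$. In our two cases this is the usual notion: $\A=\sum_i\lambda_i\mathbf u_{1i}\otimes\dots\otimes\mathbf u_{ki}$ and $\A=\sum_i\lambda_i\mathbf u_{1i}^{\otimes k}$, respectively.

\begin{theorem}[Orthogonally Decomposable Tensors]\label{thm:odeco}
If $f\in V$ is orthogonally decomposable, then every critical point $\x$ of $f$ on $\mathbb S$ with $\sigma=f(\x)\neq0$ is nondegenerate.
\end{theorem}

\begin{proof}
By Euler's identity, $\nabla^2f(\x)$ maps the normal vector $(\mathbf 0,\dots,\x_j,\dots,\mathbf 0)$ to the vector whose $l$th block is $(d_j-\delta_{jl})\nabla_{\x_l}f(\x)$. This block is parallel to $\x_l$ by \eqref{eq:critical}. So the symmetric matrix $H$ preserves the normal space of $\mathbb S$ at $\x$, and hence also the tangent space. It therefore suffices to show that $H$ is invertible.

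In suitable orthonormal coordinates, $f=\sum_{i=1}^rt_i$ with $t_i:=\lambda_i\prod_jx_{ji}^{d_j}$. These monomials involve disjoint sets of variables. Thus $H$ splits into a block $H_i$ for each set $\{x_{1i},\dots,x_{pi}\}$, and a diagonal entry $-\sigma d_j\neq0$ for each remaining variable. Fix $i\leq r$, and write $\mathbf d:=(d_1,\dots,d_p)^\T$ and $\Delta:=\diag(\mathbf d)$. Multiplying the $i$th component of \eqref{eq:critical} by $x_{ji}/d_j$ gives
\[
t_i=\sigma x_{ji}^2\quad\text{for all }j.
\]
If $t_i=0$ at $\x$, then $x_{1i}=\dots=x_{pi}=0$. As $k\geq3$, the Hessian of $t_i$ vanishes there, so $H_i=-\sigma\Delta$ is invertible. If $t_i\neq0$, put $X:=\diag(x_{1i},\dots,x_{pi})$. Then
\[
XH_iX=t_i(\mathbf d\mathbf d^\T-\Delta)-\sigma\Delta X^2=t_i\Delta(\mathbf 1\mathbf d^\T-2I),
\]
where $\mathbf 1$ is the vector of ones. The matrix $\mathbf 1\mathbf d^\T$ has rank one and trace $k$, so its eigenvalues lie in $\{0,k\}$. Since $k\neq2$, the block $H_i$ is again invertible.
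\end{proof}

Theorems~\ref{thm:generic} and~\ref{thm:odeco} prove all the assertions of Theorem~\ref{thm:main} about singular vector tuples and Z-eigenvectors.

\section{Eigenvalues and Eigenvectors}\label{sec:eigen}

For $\A=(a_{i_1\dots i_k})\in\otimes^k\C^n$, $\lambda\in\C$, $\x\in\C^n$ and a positive integer $\ell$, consider the system
\begin{equation}\label{eq:eigen}
\A\x^{k-1}-\lambda\x^{[\ell]}=\mathbf 0,
\end{equation}
where $(\A\x^{k-1})_i:=\sum a_{ii_2\dots i_k}x_{i_2}\cdots x_{i_k}$ and $(\x^{[\ell]})_i:=x_i^\ell$. Let $J=J(\A,\lambda,\x)$ be its Jacobian matrix with respect to $\x$.

\begin{definition}
Let $\ell=k-1$. If \eqref{eq:eigen} holds with $\x\neq\mathbf 0$, then $\x$ is an \emph{eigenvector} of $\A$ with \emph{eigenvalue} $\lambda$. It is \emph{nondegenerate} if $J$ has rank $n-1$.
\end{definition}

\subsection{Generic Tensors}

For fixed $\ell$, call $(\A,\lambda,\x)$ a \emph{normalized triple} if it satisfies \eqref{eq:eigen} and $x_1=1$.

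\begin{lemma}[One Triple Suffices]\label{lem:triple}
If a polynomial $q$ is nonzero at some normalized triple, then for a generic $\A\in\otimes^k\C^n$ it is nonzero at every normalized triple $(\A,\lambda,\x)$.
\end{lemma}

\begin{proof}
When $x_1=1$, the entry $a_{i1\dots1}$ appears in the $i$th equation of \eqref{eq:eigen} with coefficient $1$, and in no other equation. So the system just expresses these $n$ entries as polynomials in $n^k$ free parameters $\z$: the other $n^k-n$ entries, $\lambda$, and $x_2,\dots,x_n$. Apply Lemma~\ref{lem:key} with $\Phi(\z):=\A$ and $g(\z):=q(\A,\lambda,\x)$.
\end{proof}

Our test triple has $\lambda=1$, $\x=\mathbf 1$, all $a_{i1\dots1}=1$, and all other entries of $\A$ zero. There
\begin{equation}\label{eq:test}
J=(k-1)\mathbf 1\e_1^\T-\ell I,\qquad\text{where }\e_1=(1,0,\dots,0)^\T.
\end{equation}

\begin{theorem}[Generic Eigenvectors]\label{thm:eigen}
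All eigenvectors of a generic $\A\in\otimes^k\C^n$ are nondegenerate.
\end{theorem}

\begin{proof}
Let $\ell=k-1$, and let $q$ be the minor of $J$ obtained by deleting the first row and column. At the test triple, $q=(-\ell)^{n-1}\neq0$. Scaling $\x$ does not change the rank of $J$. So by Lemma~\ref{lem:triple}, for a generic $\A$ this rank is at least $n-1$ at every eigenvector with $x_1\neq0$. By symmetry, the same holds with any $x_i$ in place of $x_1$, and hence at every eigenvector. Euler's identity gives $J\x=\mathbf 0$, so the rank is exactly $n-1$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{E-Eigenvectors}

The nonzero solutions $\x$ of \eqref{eq:eigen} with $\ell=1$ are the \emph{E-eigenvectors} of $\A$. For a real tensor, the real ones of unit length are its Z-eigenvectors. In the absence of symmetry, nondegeneracy is defined in \cite{H-21} as nonsingularity of the solution of
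\[
T(\x):=\A\x^{k-1}-\langle\A,\x^{\otimes k}\rangle\x=\mathbf 0,
\]
where the pairing is bilinear. The same test triple settles this case.

\begin{theorem}[Generic E-Eigenvectors]
For a generic $\A\in\otimes^k\mathbb F^n$, every E-eigenvector can be rescaled to a nonzero complex solution of $T(\x)=\mathbf 0$, and all nonzero complex solutions are nonsingular.
\end{theorem}

\begin{proof}
It suffices to treat $\mathbb F=\C$, because a nonzero complex polynomial has a nonzero real or imaginary part on real tensors. Let $\ell=1$ and $q:=(\x^\T\x)\det J$. By \eqref{eq:test}, $q=(-1)^{n-1}n(k-2)\neq0$ at the test triple. The scaling $(\lambda,\x)\mapsto(c^{k-2}\lambda,c\x)$ with $c\neq0$ preserves \eqref{eq:eigen} and multiplies $J$ by $c^{k-2}$. As before, Lemma~\ref{lem:triple} shows that for a generic $\A$ we have $\x^\T\x\neq0$ and $\det J\neq0$ at every E-eigenvector. Rescaling to $\x^\T\x=1$ gives $T(\x)=\mathbf 0$.

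Now let $\x\neq\mathbf 0$ solve $T(\x)=\mathbf 0$. It is an E-eigenvector with $\lambda=\langle\A,\x^{\otimes k}\rangle$. Euler's identity gives $J\x=(k-2)\lambda\x$, so $\lambda\neq0$. The Jacobian of $T$ is $J-\x\mathbf w^\T$, where $\mathbf w$ is the gradient of $\langle\A,\x^{\otimes k}\rangle$, and $\mathbf w^\T\x=k\lambda$. Its kernel lies in $J^{-1}(\C\x)=\C\x$, while $(J-\x\mathbf w^\T)\x=-2\lambda\x\neq\mathbf 0$. So the kernel is zero.
\end{proof}

\section{Conclusions}\label{sec:final}

The generic statements were reduced to one count of monomials and two explicit test tensors. The orthogonally decomposable statements were reduced to the fact that $2$ is not an eigenvalue of a rank one matrix of trace $k$. Both restrictions in Theorem~\ref{thm:odeco} are needed: on the unit circle, $x_1^k$ has a degenerate critical point at $(0,1)$, and every point is a degenerate critical point of the quadratic $x_1^2+x_2^2$. The method yields neither the number of solutions nor the degree of the exceptional set; for results on these we refer to \cite{ASS-15,CS-13,FO-14}.

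\begin{thebibliography}{99}

\bibitem{ASS-15}
Abo H, Seigal A, Sturmfels B. Eigenconfigurations of tensors. arXiv: 1505.05729.

\bibitem{BB-15}
Breiding P, B\"urgisser P. Distribution of the eigenvalues of a random system of homogeneous polynomials. arXiv: 1507.02539.

\bibitem{CS-13}
Cartwright D, Sturmfels B. The number of eigenvalues of a tensor. Linear Algebra Appl, 2013, 438: 942--952.

\bibitem{CL-05}
Coquand T, Lombardi H. A short proof for the Krull dimension of a polynomial ring. Amer Math Monthly, 2005, 112: 826--829.

\bibitem{CDH-10}
Curtef O, Dirr G, Helmke U. Riemannian optimization on tensor products of Grassmann manifolds: applications to generalized Rayleigh-quotients. arXiv: 1005.4854.

\bibitem{DH-14}
Draisma J, Horobe\c{t} E. The average number of critical rank-one approximations to a tensor. arXiv: 1408.3507.

\bibitem{FO-14}
Friedland S, Ottaviani G. The number of singular vector tuples and uniqueness of best rank-one approximation of tensors. Found Comput Math, 2014, 14: 1209--1242.

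\bibitem{H-21}
Hu S. Nondegeneracy of eigenvectors and singular vector tuples of tensors. arXiv: 2104.05900.

\bibitem{HL-18}
Hu S, Li G. Convergence rate analysis for the higher order power method in best rank one approximations of tensors. Numer Math, 2018, 140: 993--1031.

\bibitem{L-05}
Lim LH. Singular values and eigenvalues of tensors: a variational approach. In: Proceedings of the 1st IEEE International Workshop on Computational Advances in Multi-Sensor Adaptive Processing, 2005, 129--132.

\bibitem{Q-05}
Qi L. Eigenvalues of a real supersymmetric tensor. J Symb Comput, 2005, 40: 1302--1324.

\bibitem{RSZ-25}
Ribot \'A, Seigal A, Zwiernik P. Orthogonal eigenvectors and singular vectors of tensors. arXiv: 2506.19009.

\bibitem{R-16}
Robeva E. Orthogonal decomposition of symmetric tensors. SIAM J Matrix Anal Appl, 2016, 37: 86--102.

\bibitem{RS-17}
Robeva E, Seigal A. Singular vectors of orthogonally decomposable tensors. Linear Multilinear A, 2017, 65: 2457--2471.

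\end{thebibliography}
\end{document}
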